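# Multistability and Tracking Error of Consensus Control on Arbitrary Graphs under Independent Stationary Gaussian Process Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, leader-follower consensus with learned compensation is analyzed for arbitrary positive gains and arbitrary leader-rooted graphs. The random model errors are assumed to be independent copies of a smooth stationary Gaussian process with even covariance.

For a resting leader and unbiased errors, an explicit functional of the graph bounds the logarithm of the expected number of equilibria from above, in any state dimension. For undirected graphs, equal gains and scalar states (or errors with i.i.d. Jacobian entries), the same functional gives a lower bound. The two bounds differ only by an averaged rescaling of the error variance that does not depend on the network. A gain condition for uniqueness and a ball containing all equilibria follow.

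For scalar states and a moving leader, we prove a tracking bound for each follower, in which the model errors act as a dry friction computed from the graph. On undirected graphs of spectral dimension $d<4$ with equal gains, it replaces the error-to-gain ratio $\epsilon$ of worst-case bounds by $\epsilon^{4/(4-d)}$, up to logarithms and an additive correlation length.

## 1 Introduction

Gaussian process (GP) regression lets the agents of a multi-agent system (MAS) cancel unknown dynamics from data. Yang et al. [1] combine it with a consensus protocol and obtain a tracking radius proportional to the model error divided by $k\lambda_{\min}(\tilde L)$. Here $k$ is the gain and $\tilde L$ is the grounded Laplacian. Later designs refine the aggregation and add online learning [2], [3], and they also insert a uniform error bound into a Lyapunov argument.

Such arguments allow the errors of all agents to point in the same direction. Independent additive disturbances partly cancel instead, at a rate set by the topology [4]. Model errors lie between these cases, because they are evaluated at states that depend on them. At a fixed gain, a large network can have many equilibria and settle in one where the errors are aligned. Contraction arguments exclude this only if $k\lambda_{\min}(\tilde L)$ exceeds a Lipschitz constant.

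A related field is the physics of elastic lattices in random media, where Larkin and Ovchinnikov [5] predicted a pinning force of order $\epsilon^{4/(4-d)}$. Fyodorov, Le Doussal, Rosso and Texier [6] reduced the mean number of equilibria, and an upper bound on this force, to the mean modulus of a random determinant. They evaluated it for a line, partly numerically. On lattices it was computed in the limit of infinite state dimension in [7], and rigorously in [8]. We are not aware of comparable estimates for fixed state dimension on general graphs.

The main contribution of this paper is such an estimate. Suppose that the errors are independent, stationary and unbiased, and that their derivatives have variance $\sigma_1^2$. For scalar states, equal gains and any undirected graph, the number $\mathcal N$ of equilibria satisfies
$$\Sigma(\sigma_1^2)\le\log\mathbb E\mathcal N\le\tfrac12\int_0^\infty\Sigma(8\sigma_1^2s)\,s^2\mathrm e^{-s}\,ds,$$
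where $\Sigma$ is the deterministic functional (4). On translation-invariant lattices, $\Sigma$ has the form of the mean-field formula in [7], [8]. A version of the upper bound holds for directed graphs and non-gradient vector fields. We derive tracking guarantees from it that hold at every gain.

The remainder is organized as follows. Section 2 contains preliminaries and Section 3 the problem formulation. The results are proven in Section 4 and evaluated on examples in Section 5, followed by conclusions in Section 6.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and its induced norm are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. Inequalities and absolute values of vectors are entrywise, while $\preceq$ is the semidefinite order. The vector of ones is $\mathbf 1$. For $z\in\mathbb R^n$ we write $Z=\operatorname{diag}(z)$.

### 2.2 Graph Theory

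The $n$ followers interact over a weighted, possibly directed graph with weights $a_{ij}\ge0$ and Laplacian $L$. The weights $b_{ii}\ge0$ describe the links to the leader. For gains $k_i>0$, let
$$\tilde L=L+\operatorname{diag}(b_{ii}),\qquad K=\operatorname{diag}(k_i)\tilde L .$$
The matrix $K$ is symmetric for undirected graphs with equal gains.

**Lemma 1** ([9]). *If the leader reaches every follower, then $K\mathbf 1\ge0$, and $K+Z$ has an entrywise nonnegative inverse for every $z\ge0$. If $K$ is also symmetric, it is positive definite.*

We write $G=K^{-1}$, $\mathbf K=K\otimes I_m$ and $\mathbf G=G\otimes I_m$.

## 3 Problem Formulation

The followers have states $x_i\in\mathbb R^m$ and dynamics $\dot x_i=f_i(x_i)+u_i$ with unknown $f_i$. Given a leader state $x_l$ and predictions $\mu_i$, they apply the control law of [1],
$$u_i=-k_i\Big(\sum_ja_{ij}(x_i-x_j)+b_{ii}(x_i-x_l)\Big)-\mu_i(x_i).$$

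**Assumption 1.** The leader reaches every follower.

**Assumption 2.** The model errors are $f_i-\mu_i=\eta_i+\Delta_i$. The $\eta_i:\mathbb R^m\to\mathbb R^m$ are i.i.d. centered stationary GPs with nonconstant $C^2$ paths, and $x\mapsto\mathbb E\,\eta_i(x)\eta_i(0)^\top$ is even. The biases $\Delta_i$ are locally Lipschitz with $\|\Delta_i\|\le\bar\Delta$.

Both assumptions hold throughout. Evenness is automatic for $m=1$, for independent components, and for gradient fields. We set
$$\sigma^2=\lambda_{\max}\big(\mathbb E\,\eta_i(0)\eta_i(0)^\top\big),\qquad\sigma_1^2=\mathbb E\|\eta_i'(0)\|_F^2,\qquad\rho=\sigma/\sigma_1,$$
so that $\rho$ is a correlation length. For $m=1$ we also set $\sigma_2^2=\mathbb E\,\eta_i''(0)^2$. The Cauchy–Schwarz inequality gives $\rho\sigma_2\ge\sigma_1$.

With the tracking errors $e_i=x_i-x_l$ and $\eta(x)=(\eta_i(x_i))_i$, the closed loop is
$$\dot x=-\mathbf Ke+\eta(x)+\Delta(x).\tag{1}$$
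For a resting leader, $\mathcal N$ denotes the number of solutions of $\mathbf Ke=\eta(x)$. Continuous stationary GPs grow sublinearly almost surely. Hence (1) has global solutions, and $\mathcal N\ge1$ by Brouwer's theorem.

The objective is to estimate $\mathcal N$ and $e$ in terms of $K$ and the error statistics.

## 4 Equilibrium and Tracking Analysis

Section 4.1 relates Assumption 2 to regression, Section 4.2 counts the equilibria, and Section 4.3 analyzes stability.

### 4.1 Gaussian Process Regression

Let $m=1$ and let all $f_i$ equal one trigonometric polynomial of degree at most $q_0\ge1$. Each agent observes it at $M>2q_0$ equispaced points of a period, with independent Gaussian noise of variance $\sigma_o^2$. For the kernel $\sum_{|q|\le q_0}c_q\mathrm e^{\mathrm iq(x-x')}$ with $c_q=c_{-q}>0$, the posterior mean multiplies the $q$-th discrete Fourier coefficient of the data by $w_q=c_q/(c_q+\sigma_o^2/M)$. Its noise part has the stationary covariance
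$$\frac{\sigma_o^2}{M}\sum_{|q|\le q_0}w_q^2\,\mathrm e^{\mathrm iq(x-x')}.$$
Thus Assumption 2 holds with $\sigma,\sigma_1,\sigma_2$ of order $M^{-1/2}$ and $\bar\Delta=O(1/M)$. The bias vanishes in the flat-prior limit.

Assumption 2 also holds, without bias, if the $f_i$ deviate from a known model by independent samples of a squared exponential prior. If the components are i.i.d. and the kernel is isotropic, the entries of $\eta_i'(0)$ are i.i.d.

**Remark 1.** Independence covers individual learning, and aggregation in which each recipient is served from separate data. It excludes the aggregation rule of [1], where one data set serves several followers.

### 4.2 Number of Equilibria

We start from the Kac–Rice formula, used in the same way in [6]. Let $j(x)=(\eta,\eta',\eta'')(x)$, and define a finite measure $Q$ by
$$\int\phi\,dQ=\mathbb E\big[\phi(j(0))\,|\det(I-\mathbf G\eta'(0))|\big].$$

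**Lemma 2.** *For every $c\in\mathbb R^{nm}$ and measurable $\phi\ge0$,*
$$\mathbb E\sum_{x:\ \mathbf K(x-c)=\eta(x)}\phi(j(x))=\int\phi\,dQ.\tag{2}$$
*The total mass of $Q$ is $\mathbb E\mathcal N$. Under $Q/\mathbb E\mathcal N$, the pair $(\eta,\eta'')$ keeps its Gaussian law.*

*Proof.* Call the sum $S(c)$. By independence and stationarity, $\mathbb ES(c)$ does not depend on $c$. For a probability density $p$, the area formula gives
$$\int p(c)S(c)\,dc=\int p(x-\mathbf G\eta(x))\,\phi(j(x))\,|\det(I-\mathbf G\eta'(x))|\,dx .$$
Take expectations, replace $j(x)$ by $j(0)$, and integrate over $x$. This proves (2). The last claim holds because an even covariance makes $\eta'(0)$ independent of $(\eta(0),\eta''(0))$. ∎

The spectral measure $F$ of $\eta_i$ takes values in the real positive semidefinite matrices, and $\eta_i'(0)$ has covariance $\int F(d\omega)\otimes\omega\omega^\top$. This is a mixture of covariances of Gaussian multiples of rank-one matrices. By Carathéodory's theorem a finite mixture suffices, so in distribution
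$$\eta'(0)=\sigma_1\sum_\nu\sqrt{p_\nu}\,\xi_\nu\,\varphi_\nu\psi_\nu^\top .\tag{3}$$
Here the $\xi_\nu$ are independent standard normal variables, and $\varphi_\nu,\psi_\nu$ are unit vectors supported on a single agent $i(\nu)$. The weights $p_\nu$ of each agent sum to one.

The functional that governs the count is
$$\Sigma(\theta)=\frac12\max_{z\ge0}\Big[\log\det(I+ZG^\top ZG)-\frac{\|z\|^2}{\theta}\Big].\tag{4}$$
To study it, let $H$ be any real $nm\times nm$ matrix. Let $P_i$ be the projection of $\mathbb R^{nm}\times\mathbb R^{nm}$ onto the $2m$ coordinates of agent $i$, and put
$$\mathcal H=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix},\qquad\mathcal Z=\sum_iz_iP_i,\qquad W(H,z)=\tfrac12\log|\det(\mathcal H+\mathrm i\mathcal Z)| .$$
For a regularization parameter $z_0>0$, define
$$U(H,\theta)=\max_{z\ge z_0\mathbf 1}\Big[W(H,z)-\frac{\|z-z_0\mathbf 1\|^2}{2\theta}\Big],\qquad U(H,0)=W(H,z_0\mathbf 1).$$
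Let $\partial_\nu$ be the derivative in $H$ along $\varphi_\nu\psi_\nu^\top$. The key lemma bounds the effect of randomizing $H$ by that of randomizing the single parameter $\theta$. Its Perron–Frobenius step is borrowed from the stability theory of Dyson equations [10].

**Lemma 3.** *The function $U$ is smooth. Its first and second derivatives grow at most polynomially in $\theta$, uniformly in $H$, and*
$$\frac12\sum_\nu p_\nu\big(\partial_\nu^2U+(\partial_\nu U)^2\big)\le8\theta\,U_{\theta\theta}+24\,U_\theta .\tag{5}$$

*Proof.* **Step 1: resolvent identities.** Write $R=(\mathcal H+\mathrm i\mathcal Z)^{-1}=X-\mathrm iY$ with real symmetric $X,Y$. Then $\|R\|\le1/z_0$ and $Y=R\mathcal ZR^*\succ0$. Conjugation by $\operatorname{diag}(I,-I)$ maps $R$ to $-\bar R$. So, with respect to the two halves of the space, $X$ is off-diagonal and $Y$ is block diagonal.

Define symmetric $n\times n$ matrices with nonnegative entries by
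$$\hat X_{ij}=\tfrac12\|P_iXP_j\|_F^2,\qquad\hat Y_{ij}=\tfrac12\|P_iYP_j\|_F^2 .$$
Since $c^\top\hat Yc=\frac12\|Y^{1/2}(\sum_ic_iP_i)Y^{1/2}\|_F^2$, we have $\hat Y\succeq0$. For $g=\nabla_zW$, differentiation and $Y=R\mathcal ZR^*$ give
$$g_i=\tfrac12\operatorname{tr}P_iY\in(0,m/z_0],\qquad\nabla_z^2W=\hat X-\hat Y,\qquad g=(\hat X+\hat Y)z.\tag{6}$$

**Step 2: the maximizer.** A critical point satisfies $z=z_0\mathbf 1+\theta g$, and hence $\theta(\hat X+\hat Y)z=z-z_0\mathbf 1$. By the Perron–Frobenius theorem,
$$\theta\|\hat X+\hat Y\|\le1-z_0/\max_iz_i .$$
Put $S_r=I-\theta(\hat X+\hat Y)+r\theta\hat Y$. Then
$$0\prec S_0\preceq S_1\preceq S_2\preceq2S_1,\tag{7}$$
and $S_1^{-1}=\sum_{l\ge0}(\theta\hat X)^l$ has nonnegative entries.

The Hessian of the objective at a critical point is $-S_2/\theta$, so every critical point is a nondegenerate maximum. The objective tends to $-\infty$, and its gradient points inward on the boundary of the orthant. The basins of gradient ascent therefore partition the orthant into open sets, and there is exactly one critical point.

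The implicit function theorem gives smoothness, including at $\theta=0$. The growth bound follows from $\|R\|\le1/z_0$ and $\|S_2^{-1}\|\le1+m\theta/z_0^2$.

Let $J_\nu=\partial_\nu g$ at fixed $z$. Differentiating $z=z_0\mathbf 1+\theta g$ yields $z_\theta=S_2^{-1}g$ and $\partial_\nu z=\theta S_2^{-1}J_\nu$. Consequently
$$U_\theta=\tfrac12\|g\|^2,\qquad\theta U_{\theta\theta}=g^\top S_2^{-1}g-\|g\|^2,\tag{8}$$
$$\partial_\nu U=\partial_\nu W,\qquad\partial_\nu^2U=\partial_\nu^2W+\theta J_\nu^\top S_2^{-1}J_\nu .\tag{9}$$

**Step 3: the terms at fixed $z$.** Fix $\nu$, and let $i=i(\nu)$, $\varphi=(\varphi_\nu,0)$ and $\psi=(0,\psi_\nu)$. The numbers $y_1=\varphi^\top Y\varphi$ and $y_2=\psi^\top Y\psi$ satisfy $y_1+y_2\le2g_i$. By the block structure of $X$ and $Y$, adding $s\varphi_\nu\psi_\nu^\top$ to $H$ multiplies $\mathrm e^W$ by
$$\sqrt{(1+s\,\varphi^\top X\psi)^2+s^2y_1y_2}.$$
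Taking the second derivative at $s=0$ gives
$$\partial_\nu^2W+(\partial_\nu W)^2=y_1y_2\le g_i^2.\tag{10}$$

**Step 4: the motion of the maximizer.** The entries of $J_\nu$ are
$$J_{\nu j}=-\varphi^\top XP_jY\psi-\varphi^\top YP_jX\psi .$$
Since $Y\succ0$, we have $\|P_jY\varphi\|^2\le2g_jy_1$ and $\|P_jY\psi\|^2\le2g_jy_2$. Also $\|P_jX\varphi\|^2+\|P_jX\psi\|^2\le2\hat X_{ji}$. The Cauchy–Schwarz inequality gives $J_{\nu j}^2\le8\hat X_{ji}g_ig_j$. With $\theta g\le z$ and (6), we obtain
$$\theta\sum_\nu p_\nu J_{\nu j}^2\le8g_j(\hat Xz)_j\le8g_j^2 .$$
Hence $\theta\sum_\nu p_\nu|J_{\nu j}J_{\nu l}|\le8g_jg_l$. Using (7) and the nonnegative entries of $S_1^{-1}$,
$$\theta\sum_\nu p_\nu J_\nu^\top S_2^{-1}J_\nu\le\theta\sum_\nu p_\nu J_\nu^\top S_1^{-1}J_\nu\le8g^\top S_1^{-1}g\le16g^\top S_2^{-1}g .$$
By (8)–(10), the left side of (5) is at most
$$\tfrac12\|g\|^2+8g^\top S_2^{-1}g=8\theta U_{\theta\theta}+17U_\theta .$$
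Since $U_\theta\ge0$, this proves (5). ∎

We can now state the main result.

**Theorem 1.** *Let $\Gamma$ have density $\frac12s^2\mathrm e^{-s}$ on $(0,\infty)$. Under Assumptions 1 and 2,*
$$\log\mathbb E\mathcal N\le\Phi:=m\,\mathbb E\,\Sigma(8m\sigma_1^2\Gamma).\tag{11}$$
*If $K$ is symmetric and the entries of $\eta_i'(0)$ are i.i.d. (which is automatic for $m=1$), then also*
$$\log\mathbb E\mathcal N\ge m\,\Sigma(\sigma_1^2/m^2).\tag{12}$$

*Proof.* Let $\bar U(H,s)=\mathbb E\,U(H,\theta)$ with $\theta=8s\Gamma$. Integration by parts gives $\mathbb E[\Gamma h(\Gamma)]=\mathbb E[3h(\Gamma)+\Gamma h'(\Gamma)]$. Together with (5) and Jensen's inequality, this shows
$$\partial_s\bar U=\mathbb E[24U_\theta+8\theta U_{\theta\theta}]\ge\frac12\sum_\nu p_\nu\big(\partial_\nu^2\bar U+(\partial_\nu\bar U)^2\big).$$
Take independent Brownian motions $\mathcal B_\nu$ and let $H_s=\mathbf K-\sum_\nu\sqrt{p_\nu}\,\mathcal B_\nu(s)\varphi_\nu\psi_\nu^\top$. By Itô's formula, $\exp\bar U(H_s,\sigma_1^2-s)$ is a positive local supermartingale, and hence a supermartingale. Moreover
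$$\exp\bar U(H,0)=\det(H^\top H+z_0^2I)^{1/2}\ge|\det H| .$$
With (3) we obtain $\mathbb E|\det(\mathbf K-\eta'(0))|\le\exp\bar U(\mathbf K,\sigma_1^2)$.

A Schur complement shows that
$$W(\mathbf K,z)=\log|\det\mathbf K|+\tfrac m2\log\det(I+ZG^\top ZG).$$
Since $W$ increases in $z$, the value $U(\mathbf K,\theta)$ decreases to $\log|\det\mathbf K|+m\Sigma(m\theta)$ as $z_0\downarrow0$. Dominated convergence and Lemma 2 prove (11).

For (12), let $t=\sigma_1^2/m^2$ be the variance of each Jacobian entry. The determinant is affine in each entry, so
$$\mathbb E\Big[\det(I-\mathbf G\eta'(0))\exp\Big(-\frac{\mathrm i}{t}\sum_iz_i\operatorname{tr}\eta_i'(0)\Big)\Big]=\mathrm e^{-m\|z\|^2/(2t)}\det(I+\mathrm iGZ)^m .$$
The modulus of the left side is at most $\mathbb E\mathcal N$. Also $|\det(I+\mathrm iGZ)|^2=\det(I+ZGZG)$. Maximizing over $z$ completes the proof. ∎

**Corollary 1.** *Let $\kappa^2$ be the spectral radius of $G\circ G$. If $8m\sigma_1^2\kappa^2\le1$, then*
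$$\log\mathbb E\mathcal N\le3mn\exp\big(-1/(16m\sigma_1^2\kappa^2)\big).\tag{13}$$
*In particular, if $\delta\in(0,1)$ and $16m\sigma_1^2\kappa^2\log(6mn/\delta)\le1$, then $\mathcal N=1$ with probability at least $1-\delta$. Conversely, under the hypotheses of (12), $\mathbb E\mathcal N\ge(\sigma_1\kappa/(m\sqrt{\mathrm e}))^m$ for every gain.*

*Proof.* The matrix $ZG^\top ZG$ has nonnegative eigenvalues with sum $\tau=z^\top(G\circ G)z$. So the log-determinant in (4) lies between $\log(1+\tau)$ and $n\log(1+\tau/n)$. The upper estimate gives $\Sigma(\theta)\le\frac n2\log_+(\theta\|G\circ G\|)$.

Conjugating $K$ by a positive diagonal matrix leaves $\det(I-\mathbf G\eta'(0))$ unchanged, and the proof of (11) uses only that $K$ is invertible. For a nonnegative matrix, the infimum of the norm over such conjugations is the spectral radius. We may therefore replace $\|G\circ G\|$ by $\kappa^2$.

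With $s_0=1/(8m\sigma_1^2\kappa^2)\ge1$,
$$\log\mathbb E\mathcal N\le\tfrac{mn}2\,\mathbb E(\Gamma-s_0)_+\le\tfrac{mn}{\mathrm e}\,\mathbb E\,\mathrm e^{(\Gamma-s_0)/2}\le3mn\,\mathrm e^{-s_0/2}.$$
Uniqueness follows from $P(\mathcal N>1)\le\mathbb E\mathcal N-1$. For the converse, insert a Perron vector of $G\circ G$ with $\|z\|^2=\theta$ into (4). ∎

### 4.3 Stability Analysis

The count limits how far the errors can align at an equilibrium. The first-moment argument below follows the depinning bound of [6].

**Theorem 2.** *Let the leader rest, let $\bar\Delta=0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every equilibrium of (1) satisfies*
$$\|e\|\le\sigma\sqrt m\,\|G\|_F+\sigma\|G\|\sqrt{2\Phi+2\log(1/\delta)}.\tag{14}$$
*If $K$ is symmetric and the $\eta_i$ are gradient fields, as they are for $m=1$, then all trajectories converge to this ball on the same event.*

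*Proof.* At an equilibrium, $e=\mathbf G\eta(x)$. By Lemma 2 and Gaussian concentration, the expected number of equilibria with $\|e\|>\sigma\sqrt m\|G\|_F+\sigma\|G\|s$ is at most $\mathrm e^{\Phi-s^2/2}$. This proves (14). In the second case, (1) is the gradient flow of a coercive energy, and LaSalle's principle applies. ∎

For a moving leader we take $m=1$ and construct a barrier that travels with it. Let $\mathbb X$ be a compact interval of length $r$, and let $\delta\in(0,1)$. For $z\ge0$, let $K_z=K+Z$ and $G_z=K_z^{-1}$, and let $\gamma$ be the largest Euclidean norm of a row of $G_z$. Define
$$\beta=\log\frac{2n(r+\rho)\sigma_2}{\delta\sigma_1},\qquad\alpha=40\,\sigma_1\gamma\sqrt\beta .\tag{15}$$
We call $z$ *admissible* if $\alpha\le1$.

**Lemma 4.** *Let $m=1$, let $z$ be admissible and $h\in\mathbb R^n$, and let $\mathcal I$ be a compact interval of length $r+\rho$. With probability at least $1-\delta/2$, there is a $C^1$ curve $y:\mathcal I\to\mathbb R^n$ with*
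$$K_z(y(w)-w\mathbf 1-h)=\eta(y(w)),\qquad|y(w)-w\mathbf 1-h|\le\alpha\rho\mathbf 1,\qquad|y'(w)|\le2\cdot\mathbf 1 .\tag{16}$$

*Proof.* For a jet $(\eta,\eta',\eta'')$, let $R=(K_z-\eta')^{-1}$ have rows $R_i$, and let $v=RK_z\mathbf 1$. Define
$$\Theta=\max\Big\{\frac{\max_i\|R_i\|}{4\gamma},\ \frac{\|v-\mathbf 1\|_\infty}{\alpha},\ \frac{\|G_z\eta\|_\infty}{\alpha\rho}\Big\},$$
with $\Theta=\infty$ if $K_z-\eta'$ is singular. Let $Q$ be the measure of Lemma 2 for $K_z$, and put $\Lambda=1600\beta=\alpha^2/(\sigma_1\gamma)^2$.

**Step 1: $\Theta$ is small under $Q$.** The row sums of $G_z\circ G_z$ are at most $\gamma^2$. By (13), the mass of $Q$ is at most $1+6n\mathrm e^{-\Lambda/16}\le2$.

Let $\mathcal B$ be a Brownian motion in $\mathbb R^n$. Define $R_s,v_s$ by substituting $\operatorname{diag}\mathcal B_s$ for $\eta'$, and set $D_s=\det(I-G_z\operatorname{diag}\mathcal B_s)$. Both $D_s$ and $D_sR_s$ are multi-affine polynomials in $\mathcal B_s$, so they are martingales.

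Stop at the first time $T$ at which a row norm of $R_s$ reaches $2\gamma$ or $\|v_s-\mathbf 1\|_\infty$ reaches $\alpha/2$. Up to $T$, the matrix $R_s$ is bounded, so $D_s>0$. Under the probability $\tilde P=D_{T\wedge\sigma_1^2}P$, the stopped process $R$ is a martingale.

The stochastic part of $dR$ is $R\operatorname{diag}(d\mathcal B)R$. Hence each row of $R$ accumulates quadratic variation at rate at most $16\gamma^4$, and each entry of $v$ at rate at most $9\gamma^2$. A continuous vector martingale with total quadratic variation at most $V$ travels a distance $a$ with probability at most $2\mathrm e^{-a^2/(2V)}$ (see [11]). Initially $R_0=G_z$ and $v_0=\mathbf 1$. Therefore
$$\mathbb E[D_{\sigma_1^2};\,T>\sigma_1^2]=\tilde P(T>\sigma_1^2)\ge1-4n\mathrm e^{-\Lambda/72}.$$
This is a lower bound on the $Q$-mass of the set where the first two entries of $\Theta$ are at most $1/2$. By Lemma 2, the third entry exceeds $1/2$ on a set of mass at most $4n\mathrm e^{-\Lambda/8}$. Comparison with the total mass gives
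$$Q(\Theta>\tfrac12)\le q:=14n\,\mathrm e^{-\Lambda/72}.$$

**Step 2: continuation.** At the left endpoint of $\mathcal I$, the equation in (16) has a solution. With probability at least $1-q$, all its solutions have $\Theta\le1/2$. Continue one of them by the implicit function theorem for as long as $\Theta\le1$. Along this branch,
$$y'=v,\qquad R'=R\operatorname{diag}(\eta''\circ v)R,\qquad v'=R(\eta''\circ v\circ v),\qquad\tfrac{d}{dw}G_z\eta(y)=v-\mathbf 1 .$$
The three entries of $\Theta$ thus change at rates at most $8\gamma\|\eta''\|$, $16\gamma\|\eta''\|/\alpha$ and $1/\rho$. Each rate is at most $\ell:=(16\|\eta''\|+\sigma_2)/\sigma_1$.

If the branch reaches $\Theta=1$ within $\mathcal I$, then
$$\int_{\mathcal I}\sum_y\ell\,\mathbb 1\{\Theta>\tfrac12\}\,dw\ge\tfrac12,$$
where the sum runs over all solutions at $w$. By Markov's inequality, Lemma 2 and the Cauchy–Schwarz inequality, this has probability at most
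$$2(r+\rho)\sqrt q\cdot17\sqrt{2n}\,\sigma_2/\sigma_1\le90\,\delta\,\mathrm e^{-10\beta}.$$
Since $\beta\ge\log(2n/\delta)$, this bound and $q$ sum to at most $\delta/2$. Otherwise the branch exists on all of $\mathcal I$, and $\Theta\le1$ implies (16). ∎

**Theorem 3.** *Let $m=1$, $\bar f_l>0$, and let $z$ be admissible. Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For all initial states in $\mathbb X^n$, all leader trajectories in $\mathbb X$ with $|\dot x_l|\le\bar f_l$, and all $t\ge(r+\rho)/\bar f_l$,*
$$|e(t)|\le\alpha\rho\mathbf 1+G\big(\alpha\rho z+(2\bar f_l+\bar\Delta)\mathbf 1\big).\tag{17}$$

*Proof.* Apply Lemma 4 with $h=G(\alpha\rho z+(2\bar f_l+\bar\Delta)\mathbf 1)\ge0$ and $\mathcal I=[\min\mathbb X,\max\mathbb X+\rho]$. Set
$$w(t)=\max\{x_l(t),\ \max\mathbb X+\rho-\bar f_lt\},\qquad\bar x(t)=y(w(t)).$$
Then $\bar x(0)\ge x(0)$, $w\ge x_l$ and $|\dot w|\le\bar f_l$. By (16) and $K\mathbf 1\ge0$, for almost every $t$,
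$$\begin{aligned}\dot{\bar x}+K(\bar x-x_l\mathbf 1)-\eta(\bar x)-\Delta(\bar x)&=\dot w\,y'+Kh+(w-x_l)K\mathbf 1-Z(\bar x-w\mathbf 1-h)-\Delta(\bar x)\\&\ge Kh-\alpha\rho z-(2\bar f_l+\bar\Delta)\mathbf 1=0 .\end{aligned}$$
The off-diagonal entries of $-K$ are nonnegative, so the comparison principle [12] gives $x(t)\le\bar x(t)$. For $t\ge(r+\rho)/\bar f_l$ we have $w=x_l$, and hence $e\le h+\alpha\rho\mathbf 1$. The reflection $x\mapsto-x$ gives the lower bound and completes the proof. ∎

**Remark 2.** The vector $z$ is not part of the controller. In (17), follower $i$ acts as if it were subject to dry friction of size $\alpha\rho z_i$. The choice $z=40\sigma_1\sqrt\beta\,\mathbf 1$ is always admissible, because $K\mathbf 1\ge0$ bounds the row sums of $G_z$ by $1/z_i$. It gives the worst-case friction $O(\sigma\sqrt\beta)$. Connectivity makes much smaller $z$ admissible.

## 5 Examples

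**Graphs of spectral dimension $d$.** Consider an undirected graph with equal gains $k$. Let $\epsilon=\sigma_1/k\le1$ and $\lambda=\lambda_{\min}(\tilde L)\le1$, and let $\Pi_\zeta$ be the spectral projector of $\tilde L$ on $[0,\zeta]$. Suppose that, for some real $d\in(0,4)$,
$$(\Pi_\zeta)_{ii}\le C_0\zeta^{d/2}\quad(\zeta>0),\qquad\operatorname{tr}\Pi_\zeta\ge n\zeta^{d/2}/C_0\quad(\lambda\le\zeta\le1).\tag{18}$$
Below, the constants $c,C$ depend only on $d$, $C_0$ and $m$. Integration against the spectral measures gives
$$[(\tilde L^2+\zeta^2I)^{-1}]_{ii}\le C\zeta^{d/2-2},\qquad\log\det(I+\zeta^2\tilde L^{-2})\le Cn\zeta^{d/2}.\tag{19}$$
The Hermitian matrix $(\tilde L+\mathrm iZ)^*(\tilde L+\mathrm iZ)$ has real part $\tilde L^2+Z^2$. Using concavity of $\log\det$ twice,
$$\log|\det(\tilde L+\mathrm iZ)|^2\le\log\det(\tilde L^2+Z^2)\le\log\det(\tilde L^2+\zeta^2I)+C\zeta^{d/2-2}\|z\|^2.\tag{20}$$
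Choosing $\zeta=C\theta^{2/(4-d)}$ shows that $\Sigma(k^2\theta)\le Cn\theta^{d/(4-d)}$. Conversely, inserting $z=k\zeta\mathbf 1$ with $\zeta=c\theta^{2/(4-d)}$ into (4) gives $\Sigma(k^2\theta)\ge cn\theta^{d/(4-d)}$ whenever $\lambda\le\zeta\le1$.

Hence, if $\epsilon^{4/(4-d)}\ge C\lambda$ and the Jacobian entries are i.i.d.,
$$cn\epsilon^{2d/(4-d)}\le\log\mathbb E\mathcal N\le Cn\epsilon^{2d/(4-d)} .$$

The number $k^2\kappa^2$ lies between the mean and the maximum of the diagonal entries of $\tilde L^{-2}$. By (18), both are of order $\lambda^{d/2-2}$. Corollary 1 therefore gives uniqueness for gains of order $\sigma_1\lambda^{d/4-1}\sqrt{\log(6mn/\delta)}$, whereas contraction arguments need order $\sigma_1/\lambda$.

For fixed $\delta$ and $\epsilon^{4/(4-d)}\ge\lambda$, the radius (14) is $O(\rho\sqrt n\,\epsilon^{4/(4-d)}/\lambda)$. The learning part of the radius in [1] is of order $\rho\sqrt n\,\epsilon/\lambda$ for errors of size $\sigma$.

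For $m=1$, (19) shows that $z=Ck(\epsilon^2\beta)^{2/(4-d)}\mathbf 1$ is admissible. Theorem 3 becomes
$$|e(t)|\le\rho\mathbf 1+\Big[C\rho(\epsilon^2\beta)^{2/(4-d)}+\frac{2\bar f_l+\bar\Delta}{k}\Big]\tilde L^{-1}\mathbf 1 .\tag{21}$$

**Grids.** Condition (18) holds on $\{1,\dots,N\}^d$ with the leader linked to one face. Indeed, the eigenvectors are products of sines and cosines with entries $O(n^{-1/2})$, and $\lambda$ is of order $N^{-2}$. The resulting orders are as follows.

| | Platoon, $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Gain $k/\sigma_1$ sufficient for uniqueness, up to $\sqrt{\log n}$ | $N^{3/2}$ | $N$ | $N^{1/2}$ |
| $n^{-1}\log\mathbb E\mathcal N$ for large $N$ | $\epsilon^{2/3}$ | $\epsilon^2$ | $\epsilon^6$ |
| Factor replacing $\epsilon$ in the radius | $\epsilon^{4/3}$ | $\epsilon^2$ | $\epsilon^4$ |

The last row agrees with the prediction of [5]. In the regression example of Section 4.1, at fixed gain, the learning terms in the bracket of (21) decay like $M^{-2/3}$ for a platoon and $M^{-1}$ for a planar grid, up to logarithms. The worst-case rate is $M^{-1/2}$.

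**A numerical comparison.** Take a ring with $m=1$ and all $b_{ii}=b$. The middle term of (20) is concave in $Z^2$ and rotation invariant, so a constant $z$ is optimal in (4). Letting $n\to\infty$ and then $b\to0$, we find for small $\theta$
$$\frac{\Sigma(k^2\theta)}{n}\sim\max_{\zeta\ge0}\Big[\sqrt{\zeta/2}-\frac{\zeta^2}{2\theta}\Big]=\frac38\theta^{1/3}.$$
To leading order, Theorem 1 places $n^{-1}\log\mathbb E\mathcal N$ between $0.375\,\epsilon^{2/3}$ and $1.05\,\epsilon^{2/3}$. The constant computed numerically in [6] is $0.46$.

## 6 Conclusions

We have shown that, for independent stationary GP errors, one deterministic functional controls the expected number of equilibria of a learning-based consensus network. The upper bound holds on every leader-rooted graph and in every state dimension. The lower bound holds for symmetric $K$ and i.i.d. Jacobian entries. The upper bound gives a gain condition for uniqueness, a ball containing all equilibria, and, for scalar states, a tracking bound for each follower under a moving leader.

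The lower bounds concern the expected number of equilibria. We have not proven lower bounds for their typical number or for the tracking error. Nonstationary errors, overlapping aggregation and the non-equilibrium behavior of non-gradient vector systems are not covered.
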